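\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rates}{\mathcal{E}}
\newcommand{\Rb}{\bar R}
\newcommand{\KL}{\mathrm{KL}}

\title{Hedging with the Best Learning Rate in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of the learning rate in decision-theoretic online
learning (DTOL) with $N$ actions. Parameter-free algorithms match the regret
\emph{bounds} of optimally tuned Hedge. On a given loss sequence, however, their
regret can be far larger than the regret $R(\eta)$ that Hedge actually incurs
with the best learning rate $\eta$. The best earlier guarantee relative to
$R(\eta)$ loses a factor of roughly $\ln N\cdot\ln(1/\eta)$.

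We determine the price of not knowing the learning rate. We give an efficient
algorithm whose regret, on every sequence and at all times, is at most
$(1+\delta)R(\eta)+O(\ln N/(\delta\eta))$, simultaneously for all $\eta\le1$ and
$\eta=\infty$. The additive term is optimal. If no term depending on $\eta$ may
be added, then the optimal competitive ratio against the peak regret of the best
learning rate is $\Theta(\ln\ln N/\ln\ln\ln N)$. Our algorithm also competes with
every decreasing schedule of learning rates, can be made to keep the optimal
quantile regret, and extends to follow-the-regularized-leader.
\end{abstract}

\section{Introduction}

This paper is about decision-theoretic online learning (DTOL), the framework of
Freund and Schapire~\cite{FS97}. In each round a learner spreads a unit of weight
over $N$ actions, each action suffers a loss in $[0,1]$, and the learner suffers
the weighted average. The \emph{regret} $R_T$ is the amount by which the
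learner's total loss after $T$ rounds exceeds that of the best action. The
standard algorithm, Hedge, weights each action exponentially in its total loss,
using a \emph{learning rate} $\eta$. We write $R_T(\eta)$ for its regret.

Chaudhuri, Freund and Hsu~\cite{CFH09} singled out the choice of $\eta$ as an
obstacle to using these methods, and showed by experiment that the choice
recommended by theory can be poor. They proposed NormalHedge, which has no
learning rate and nearly matches the worst-case bound of tuned Hedge, both
against the best action and against every quantile of the actions. Many
parameter-free algorithms have followed.

Matching a bound does not remove the reason for tuning. Someone who tries several
learning rates and keeps the best obtains $\min_\eta R_T(\eta)$ on the data at
hand, which can be much smaller than any of the usual bounds. In
Section~\ref{sec:example} it is $O(\ln^2T)$, while the regret of NormalHedge is
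$\Omega(\sqrt T)$. Running a second Hedge on top of copies with different rates
is no remedy, because its guarantee adds a term of order $\sqrt T$. So we ask
whether one algorithm can do as well, on every sequence, as the best learning
rate for that sequence. The strongest answer that we know of is due to Koolen,
van Erven and Gr\"unwald~\cite{KEG14}, and loses a factor of order
$\ln N\cdot\ln^{1+\varepsilon}(1/\eta)$.

We give two answers, each with a matching lower bound. The first is an algorithm,
TunedHedge, which guarantees
\[
R_T\ \le\ (1+\delta)\,R_T(\eta)+O\!\left(\frac{\ln N}{\delta\eta}\right)
\]
\emph{simultaneously for all $T$, all $\eta\le1$ and $\eta=\infty$}. Here
$\delta\in(0,1]$ is any fixed accuracy; it does not have to suit the data. The
quantity $\ln N/\eta$ is already a term of the standard regret bounds for Hedge.
It is at most $2R_T(\eta)$ if Hedge has raised the weight of the best action from
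$1/N$ to $1/\sqrt N$. Thus TunedHedge is within an absolute constant factor of
every one of these rates that has learned this much. We show that the additive
term cannot be improved.

The second answer concerns purely multiplicative guarantees, which must also
cover rates so small that Hedge barely moves. No such guarantee is possible
against the final regret $R_T(\eta)$. Against the peak regret
$\max_{t\le T}R_t(\eta)$, we show that the best possible ratio is
\[
\Theta\!\left(\frac{\ln\ln N}{\ln\ln\ln N}\right).
\]
In particular it does not depend on $T$, and it is not a constant.

TunedHedge also competes with the best non-increasing \emph{schedule}
$\eta_1\ge\eta_2\ge\cdots$ in hindsight. For fixed $\delta$, the additive term
then grows by a factor $O((\ln\ln N)^2)$. A simple wrapper adds the guarantee
$O(\sqrt{T\ln(e/\epsilon)})$ against the top $\epsilon$-quantile of actions, for
all $\epsilon$.

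Both of our algorithms rest on one observation. The regret of Hedge is the sum of
a part that only grows with time and a part that is a monotone, Lipschitz
function of the \emph{temperature} $1/\eta$. Choosing learning rates online is
therefore a problem of moving along a line, paying non-negative costs for staying
and a fee for moving. In that problem the overhead can be charged to the cost
itself, and the number of rounds plays no role.

We leave two questions open. We do not know whether the extra factor for
schedules is necessary. Also, TunedHedge simulates $O(\ln N\ln T)$ copies of
Hedge for fixed $\delta$, and it would be useful to reach the $O(N)$ time per
round of~\cite{KEG14}.

Section~\ref{sec:alg} describes TunedHedge, and Section~\ref{sec:example} gives
the example. Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:analysis} states the results and derives the main theorem from a
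few lemmas. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Algorithm}\label{sec:alg}

\subsection{Setting}

There are $N\ge2$ actions. In round $t$ the learner picks a distribution $p_t$
over them, and then sees the losses $\ell_t\in[0,1]^N$. Let
$L_{i,t}=\sum_{u\le t}\ell_{i,u}$ and $L^*_t=\min_iL_{i,t}$. The regret and the
\emph{peak regret} are
\[
R_T=\sum_{t=1}^Tp_t\cdot\ell_t-L^*_T,\qquad \Rb_T=\max_{0\le t\le T}R_t .
\]
The regret to the top $\epsilon$-quantile~\cite{CFH09} is defined like $R_T$,
with the $\lfloor\epsilon N\rfloor$-th smallest total loss in place of $L_T^*$.

Hedge with rate $\eta$ plays $p_{i,t}\propto\exp(-\eta L_{i,t-1})$. For
$\eta=\infty$ it follows the leader, splitting ties evenly. Its regret and peak
regret are $R_T(\eta)$ and $\Rb_T(\eta)$. As in~\cite{KEG14}, we leave out the
finite rates above $1$, and compete with
\[
\rates=(0,1]\cup\{\infty\}.
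\]
A \emph{schedule} is a sequence $\eta_1\ge\dots\ge\eta_T$ in $\rates$. Hedge with
this schedule plays $p_{i,t}\propto\exp(-\eta_tL_{i,t-1})$, and has regret
$R_T(\eta_{1:T})$.

The letter $C$ denotes positive absolute constants, which may differ from line to
line. We write $[x]_+=\max\{0,x\}$, and $g(s,t]=\sum_{u=s+1}^tg_u$ for a sequence
$g$.

\subsection{TunedHedge}

Let $h_t^\lambda$ be the loss in round $t$ of Hedge at temperature
$\lambda=1/\eta$. Its \emph{potential}, \emph{gap} and \emph{slack} are
\[
M_t^\lambda=-\lambda\ln\Big(\frac1N\sum_{i=1}^Ne^{-L_{i,t}/\lambda}\Big),\qquad
g_t^\lambda=h_t^\lambda-(M_t^\lambda-M_{t-1}^\lambda),\qquad
S_t^\lambda=M_t^\lambda-L_t^* .
\]
At the endpoints, $M^0_t=L_t^*$ and $M_t^\infty$ is the average of the $L_{i,t}$.
Since $M_0^\lambda=0$,
\begin{equation}\label{eq:decomp}
R_T(\eta)=g^\lambda(0,T]+S_T^\lambda .
\end{equation}
Gaps and slacks are non-negative (Lemma~\ref{lem:hedge}).

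A \emph{strategy} is anything that reports, in each round, a distribution $p_t$
with loss $h_t=p_t\cdot\ell_t$, and after the round a potential $M_t$ and a gap
$g_t\ge0$. Hedge at any temperature is a strategy. A \emph{switch} makes a new
strategy out of a left input $a$ and a right input $b$. It has constants $w>0$,
$\gamma,\beta\in(0,1]$ and $\tau=4w/\gamma$, and a state $q\in[0,1]$ that is $0$
when the switch is created. It is defined by
\begin{align*}
p_t&=(1-q_{t-1})\,p_t^a+q_{t-1}\,p_t^b,\\
q_t&=(q_{t-1}+\beta)\exp\Big(\frac{g_t^a-(1+\gamma)g_t^b}{\tau}\Big)-\beta,
\quad\text{clipped to }[0,1],\\
M_t&=(1-q_t)\,M_t^a+q_t\,M_t^b,\\
g_t&=(1-q_t)\,g_t^a+q_t\,g_t^b+w\,|q_t-q_{t-1}| .
\end{align*}
A switch thus moves toward the input with the smaller gaps, and adds a fee for
moving to its own gap.

Fix $\delta\in(0,1]$, and put
\[
\theta=\delta/30,\qquad \Lambda=1+\ln N,\qquad
J=\lceil\log_2(\Lambda/\theta)\rceil,\qquad w_k=2^k\Lambda .
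\]
Let $A_0$ be Hedge at temperature $0$. For $k\ge1$, the strategy $A_k$ is
responsible for the temperatures in $[2^{k-1},2^k)$. It is a complete binary tree
of switches. Its leaves, from left to right, are Hedge at the temperatures
$2^{k-1}(1+i2^{-J})$ for $0\le i<2^J$. A switch at depth $j\in\{0,\dots,J-1\}$ has
\[
w=2^{-j}w_k,\qquad \gamma=\theta\max\{(j+1)^{-2},J^{-1}\},\qquad \beta=1 .
\]
The leaves always use the total losses since round $1$, whenever they are
created. TunedHedge joins these trees by a chain of switches, which it rebuilds
at the start of each phase. It is summarized in Figure~\ref{fig:alg}.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
For each phase $n=0,1,2,\dots$
\begin{enumerate}
\item Set the budget $B=w_n$. Create $A_n$, and keep $A_0,\dots,A_{n-1}$ running.
\item Let $P_0=A_0$. For $k=1,\dots,n$, create a new switch $P_k$ with left input
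$P_{k-1}$, right input $A_k$, and
\[
w=w_k,\qquad\gamma=\sqrt{w_k/B},\qquad\beta=\min\{1,\theta^2B/w_k\}.
\]
\item Play the distribution of $P_n$ until the regret exceeds its value at the
start of the phase by more than $B$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The TunedHedge algorithm.}\label{fig:alg}
\end{figure}

There are $O(\ln(1+t))$ trees in round $t$, so the round takes
$O(\delta^{-1}N\ln N\ln(1+t))$ arithmetic operations.

\section{An Illustrative Example}\label{sec:example}

We give a sequence on which the best learning rate is much better than
NormalHedge, the worst-case tuning of Hedge, and following the leader. Examples
in which an intermediate rate wins also appear in~\cite{KEG14}.

Let $N=2$, let $T$ be large, and let $d=\lceil\ln T\rceil$. A \emph{swing} of
size $x$ consists of the losses $(x,0)$ followed by $(0,x)$. The sequence has four
parts:
\begin{enumerate}
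\item $Cd^2$ swings of size $1$, for a large enough constant $C$;
\item $\lfloor T/8\rfloor$ swings of size $T^{-1/2}$;
\item $d$ rounds with losses $(0,1)$;
\item swings of size $1$ for the remaining rounds.
\end{enumerate}

Following the leader adds $T^{-1/2}/2$ to the regret in each swing of part 2, so
its regret is $\Omega(\sqrt T)$. With $\eta=\Theta(T^{-1/2})$, both weights stay
bounded away from $0$ in part 4. By~\eqref{eq:taylor} below, each gap there is
$\Omega(\eta)$, and the regret is again $\Omega(\sqrt T)$. With $\eta=1$, each
gap is $O(1/T)$ in part 2, where the losses are small. It is also $O(1/T)$ in
part 4, where action 2 has weight at most $e^{1-d}$. Hence $R_T(1)=O(\ln^2T)$,
and the same holds for TunedHedge by Theorem~\ref{thm:main}.

Now let $r_1,r_2$ be the regrets of NormalHedge to the two actions. When both are
positive, it plays $p_i\propto r_i\exp(r_i^2/2c)$, where $c$ solves
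$\sum_i\exp(r_i^2/2c)=2e$. So its weight on action 2 is a smooth function $f$ of
$z=r_2/r_1$, with $f'>0$ and $f(1)=1/2$. After two swings, $r_1=r_2=1$. A later
swing of size $x$, whose first round moves $z$ up to $z'$, adds
$x(f(z')-f(z))\ge0$ to both regrets. If $x=1$ and $1/2\le z\le1$, then
$z'\ge z+1/(2r_1)$, so $r_1^2$ grows by $\Omega(1)$. Thus $r_1\ge2d$ after part
1, and parts 2 and 3 do not decrease $r_1$. Each swing of part 4 then starts from
$z=1-d/r_1\ge1/2$, and the final regret is $\Omega(\sqrt T)$.

\section{Related work}\label{sec:related}

Most work on the learning rate of Hedge sets it so as to optimize a bound. Rates
that decrease with time, with the loss of the best action, or with the observed
variance are analyzed in~\cite{ACG02,CMS07}. AdaHedge~\cite{REGK14} tunes the
rate from the quantities $g_t^\lambda$, there called mixability gaps, and uses
the decomposition~\eqref{eq:decomp}. That algorithms of this type have
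non-negative regret on every sequence is studied in~\cite{GM16}.

The work that grew out of NormalHedge~\cite{CFH09} removes the rate altogether.
It has produced quantile bounds that do not depend on $N$~\cite{CV10,OP16},
matching lower bounds~\cite{NBCOR21}, and first- and second-order quantile
bounds~\cite{LS15,KE15,FHPQW26}. A second-order quantile bound in terms of the
variance under the learner's own weights is impossible~\cite{MZ21}. None of these
results compares the learner with the regret that Hedge actually incurs.

Comparisons of that kind were first obtained for $\eta=\infty$.
FlipFlop~\cite{REGK14} is within a constant factor of following the leader while
keeping a worst-case bound, and SMART~\cite{BBY24} improves the constant.
Asymmetric aggregation~\cite{EKMW08,SNL14} has constant overhead against one
designated algorithm, at the price of $O(\sqrt{T\ln T})$ against another. The
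closest work to ours is~\cite{KEG14}, which poses the problem studied here. Its
algorithm has regret $O(\ln N\ln^{1+\varepsilon}(1/\eta))\cdot R_T(\eta)$ for all
$\eta$ between a data-dependent safe rate and $1$. The lower limit on $\eta$
plays the role of our additive term. We borrow from that paper the idea of
rounding the rate to a grid; Lemma~\ref{lem:hedge}(d) is a version of its
comparison of gaps at nearby rates.

Our switch comes from the theory of metrical task systems. Two-state algorithms
with unequal cost ratios, and their composition along a tree, go back
to~\cite{BBBT97,Sei99}. The connection with expert advice is developed
in~\cite{BB00}, shifted multiplicative updates on trees are used
in~\cite{BCLL19}, and asymmetric combinations under switching costs appear
in~\cite{DM19}. Competitive ratios for task systems necessarily grow with the
number of states. We obtain a constant because our comparator stays in one place,
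which lets the accuracy of a switch vary with its scale. Our contributions are
the reduction from tuning to this problem, the choice of scales, the algorithm
for the multiplicative guarantee, and the lower bounds.

\section{Analysis}\label{sec:analysis}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$. For all loss sequences, all $T$ and all $\eta\in\rates$,
TunedHedge satisfies
\[
\Rb_T\le(1+\delta)R_T(\eta)+\frac{C\ln N}{\delta\eta}.
\]
Moreover, for every schedule $\eta_{1:T}$,
\[
\Rb_T\le(1+\delta)R_T(\eta_{1:T})
+\frac{C\ln N}{\delta\eta_T}\,\ln^2\Big(\frac{4\ln N}{\delta}\Big).
\]
\end{theorem}

If Hedge gives weight $p$ to a best action after round $T$, then
$S_T^\lambda=\lambda\ln(Np)$. Together with~\eqref{eq:decomp}, this gives the
following.

\begin{corollary}
Let $\delta=1$. If Hedge with rate $\eta\in\rates$ gives weight at least
$N^{-1/2}$ to a best action after round $T$, then TunedHedge has
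$\Rb_T\le C\,R_T(\eta)$.
\end{corollary}

The next theorem gives the optimal ratio when nothing is assumed about the rate.

\begin{theorem}\label{thm:ratio}
Let $N$ be larger than an absolute constant, and let
$\rho_N=\ln\ln N/\ln\ln\ln N$.
\begin{enumerate}
\item[(a)] There is an algorithm that satisfies, for all loss sequences and all
$T$,
\[
\Rb_T\le C\rho_N\Big(\inf_{\eta\in\rates}\Rb_T(\eta)+\ln\ln N\Big).
\]
\item[(b)] Suppose that an algorithm satisfies
$R_T\le\rho\inf_{\eta\in\rates}\Rb_T(\eta)+a$ for all loss sequences and all $T$,
where $\rho,a\ge0$ depend only on $N$. Then $\rho\ge\rho_N/C$.
\end{enumerate}
\end{theorem}

The form of both theorems is forced. The additive term in the first bound of
Theorem~\ref{thm:main} is optimal, the peak in Theorem~\ref{thm:ratio} is needed,
and $\ln N$ cannot be replaced by $\ln(e/\epsilon)$ for all quantiles at once.

\begin{theorem}\label{thm:lower}
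Consider guarantees that hold for all loss sequences, all $T$ and all
$\eta\in\rates$, with $N\ge2$ fixed.
\begin{enumerate}
\item[(a)] If $R_T\le(1+\delta)R_T(\eta)+\kappa\ln N/\eta$ for some $\delta>0$
and $\kappa\ge0$, then $\kappa\ge1/(C(\delta+\delta^2))$.
\item[(b)] No algorithm satisfies $R_T\le\rho R_T(\eta)+a$ for constants $\rho$
and $a$.
\item[(c)] Let $N$ be large. If the regret to the top $\epsilon$-quantile is at
most $\rho\,(R_T(\eta)+\ln(e/\epsilon)/\eta)$ for both $\epsilon=1/N$ and
$\epsilon=1/2$, then $\rho\ge\sqrt{\ln N}/C$.
\end{enumerate}
\end{theorem}

The worst-case quantile guarantee can nevertheless be kept.

\begin{corollary}\label{cor:quantile}
There is an algorithm that satisfies Theorem~\ref{thm:main} and whose regret to
the top $\epsilon$-quantile is $O(\sqrt{T\ln(1/\epsilon)}+\sqrt T/\delta)$, for
all $T$ and all $\epsilon\in[1/N,1]$. The same holds for
Theorem~\ref{thm:ratio}(a), with $\delta=1$.
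\end{corollary}

Finally, the method is not specific to Hedge. Let $\mathcal K$ be a compact convex
set in a normed space. Let $\psi:\mathcal K\to[0,D]$ be continuous and
$1$-strongly convex, with $\min\psi=0$ and $D\ge1$. Given convex $1$-Lipschitz
losses $f_t$, follow-the-regularized-leader plays the minimizer of
$\sum_{u<t}f_u+\psi/\eta$. Regret is measured against the best point of
$\mathcal K$.

\begin{theorem}\label{thm:ftrl}
For every $T$ and $0<\delta\le1$, there is an algorithm that satisfies
$R_T\le(1+\delta)R_T(\eta)+CD/(\delta\eta)$ for all such losses and all
$\eta\in(0,1]$, where $R_T(\eta)$ is the regret of
follow-the-regularized-leader.
\end{theorem}

\subsection{Regret bounds from the gaps}

We first collect what we need to know about Hedge.

\begin{lemma}\label{lem:hedge}
The following hold in every round $t$.
\begin{enumerate}
\item[(a)] $0\le g_t^\lambda\le1$ and $S_t^\lambda\le S_{t-1}^\lambda+1$ for all
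$\lambda\in[0,\infty]$.
\item[(b)] $S_t^0=0$, and $S_t^\lambda$ is non-decreasing and $(\ln N)$-Lipschitz
in $\lambda$.
\item[(c)] $h_t^\lambda$ is $(\ln N)$-Lipschitz in $\lambda$ on $[1,\infty)$.
\item[(d)] If $0<\lambda'\le\lambda\le(1+x)\lambda'$, then
$g_t^{\lambda'}\le e^{x\Lambda}g_t^\lambda$.
\item[(e)] For a schedule with temperatures $\lambda_u=1/\eta_u$, we have
$\sum_{u\le t}g_u^{\lambda_u}\le R_t(\eta_{1:t})+\lambda_t\ln N$.
\end{enumerate}
\end{lemma}

The next lemma shows that the fee in a switch is large enough for its gap to
control its loss.

\begin{lemma}\label{lem:account}
Every strategy in TunedHedge satisfies $h_t\le M_t-M_{t-1}+g_t$.
\end{lemma}

\begin{proof}
The leaves satisfy this with equality. Suppose that both inputs of a switch
satisfy it, and let $\Delta q=q_t-q_{t-1}$. Then
\begin{align*}
h_t&=(1-q_t)h_t^a+q_th_t^b+\Delta q\,(h_t^a-h_t^b)\\
&\le M_t-M_{t-1}+(1-q_t)g_t^a+q_tg_t^b
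+\Delta q\,\big(h_t^a-h_t^b+M_{t-1}^a-M_{t-1}^b\big).
\end{align*}
It remains to check that $|h_t^a-h_t^b|+|M_{t-1}^a-M_{t-1}^b|\le w$. Each of these
losses and potentials is a convex combination of those of the leaves below the
switch. At depth $j$ of $A_k$, the temperatures of these leaves are at least $1$
and differ by at most $2^{k-1-j}$. By Lemma~\ref{lem:hedge}(b,c), the sum is at
most $2^{k-j}\ln N\le w$. Below $P_k$ the temperatures lie in $[0,2^k]$, so the
sum is at most $1+2^k\ln N\le w_k$.
\end{proof}

\subsection{Bounds on the gaps and proof of Theorem~\ref{thm:main}}

We bound the gaps of one switch, then of one tree, and then the regret in one
phase.

\begin{lemma}\label{lem:switch}
For any switch and any times $s\le m\le t$ during its life,
\[
g(s,t]+wq_t\le(1+\gamma\beta)\Big(g^a(s,m]+(1+\gamma)g^b(m,t]
+\mathbf 1\{m<t\}\,\tau\ln(1+1/\beta)\Big)+2\tau q_s .
\]
\end{lemma}

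\begin{lemma}\label{lem:tree}
Let $k\ge1$, and let $I$ be an interval of rounds after the creation of $A_k$.
Let $(\lambda_t)_{t\in I}$ be a non-decreasing sequence in $[2^{k-1},2^k)$. Put
$\Gamma=1$ if it is constant, and $\Gamma=J^2$ otherwise. Then
\[
\sum_{t\in I}g_t^{A_k}\le e^{7\theta}\sum_{t\in I}g_t^{\lambda_t}
+\frac{C\Gamma w_k}{\theta}.
\]
\end{lemma}

\begin{lemma}\label{lem:phase}
Let $(s,t]$ be an initial segment of phase $n$, with budget $B$. Let
$0\le k_{s+1}\le\dots\le k_t\le K\le n$ be integers. Then
\[
R_t-R_s\le e^{7\theta}\Bigg(\sum_{u=s+1}^tg_u^{A_{k_u}}
+4\sum_{k=1}^K\sqrt{w_kB}\,\Big(3+\Big[\ln\frac{w_k}{\theta^2B}\Big]_+\Big)\Bigg).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For later use, we allow TunedHedge to be started after an arbitrary round $s_0$.
Fix a schedule with temperatures $\lambda_t$. Let $\Gamma=1$ if it is constant,
and $\Gamma=J^2$ otherwise. We prove that
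\begin{equation}\label{eq:main}
G:=\max_{s_0\le t\le T}(R_t-R_{s_0})\ \le\
(1+\delta)\sum_{t=s_0+1}^Tg_t^{\lambda_t}+\frac{C\Gamma\Lambda\lambda_T}{\delta}.
\end{equation}
With $s_0=0$, the theorem then follows from~\eqref{eq:decomp} and
Lemma~\ref{lem:hedge}(e).

Let $k_t$ be the index of the tree responsible for $\lambda_t$, and let $K=k_T$.
If $K=0$, then~\eqref{eq:main} follows by summing Lemma~\ref{lem:phase} over the
phases. So let $K\ge1$, and note that $w_K\le2\Lambda\lambda_T$.

The regret grows by at most $1\le\Lambda$ in a round, so it grows by at most $2B$
in a phase with budget $B$. The phases $n<K$ therefore contribute at most $2w_K$.
Each completed phase increases the regret by more than its budget. As the budgets
before $B$ sum to $B-\Lambda$, every budget used up to round $T$ is at most
$\Lambda+G$.

We apply Lemma~\ref{lem:phase} to the phases $n\ge K$. Since the budgets double,
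for each $k$ we have
\[
\sum_B\sqrt{w_kB}\le C\sqrt{w_k(\Lambda+G)},\qquad
\sum_B\sqrt{w_kB}\,\Big[\ln\frac{w_k}{\theta^2B}\Big]_+\le\frac{Cw_k}{\theta}.
\]
For the second bound, write a term as $(w_k/\theta)z^{-1/2}[\ln z]_+$ with
$z=w_k/(\theta^2B)$. Let $X$ be the sum of $g_t^{A_{k_t}}$ over the rounds
$t\le T$ of the phases $n\ge K$. Summing over $k\le K$ gives
\[
G\le e^{7\theta}X+\frac{Cw_K}{\theta}+C\sqrt{w_KG}
\le e^{7\theta}X+\frac{Cw_K}{\theta}+\frac\theta2G .
\]
Hence $G\le e^{8\theta}X+Cw_K/\theta$. For each $k$, the rounds with $k_t=k$ form
an interval. So Lemma~\ref{lem:tree} gives
$X\le e^{7\theta}\sum_tg_t^{\lambda_t}+C\Gamma w_K/\theta$. Finally,
$e^{15\theta}=e^{\delta/2}\le1+\delta$, which proves~\eqref{eq:main}.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:hedge}}

Let $\KL(p)\in[0,\ln N]$ be the relative entropy of $p$ from the uniform
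distribution. For finite $\lambda$,
\[
M_t^\lambda=\min_p\{p\cdot L_t+\lambda\,\KL(p)\},
\]
and the minimum is attained by the weights of Hedge for round $t+1$. This gives
(b). Substituting the weights for round $t$ gives
$M_t^\lambda\le M_{t-1}^\lambda+h_t^\lambda$. Both $M_t^\lambda$ and $L_t^*$ are
non-decreasing in $t$, so (a) follows. The case $\lambda=\infty$ is a limit.

For (c), let $x_i=L_{i,t-1}-L_{t-1}^*\ge0$ and let $p$ be the weights for round
$t$. Then $\partial h_t^\lambda/\partial\lambda=\lambda^{-2}\mathrm{Cov}_p(\ell_t,x)$,
and $|\mathrm{Cov}_p(\ell_t,x)|\le p\cdot x\le S_{t-1}^\lambda\le\lambda\ln N$.

For (d), let $p^{\lambda,u}\propto\exp(-(L_{t-1}+u\ell_t)/\lambda)$. Taylor's
theorem gives
\begin{equation}\label{eq:taylor}
g_t^\lambda=\frac1\lambda\int_0^1(1-u)\,\mathrm{Var}_{p^{\lambda,u}}(\ell_t)\,du .
\end{equation}
Put $y=\lambda/\lambda'$ and $p=p^{\lambda,u}$. Then
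$p_i^{\lambda',u}=p_i^y/\sum_jp_j^y\le N^{y-1}p_i$, so the variance at $\lambda'$
is at most $N^{y-1}$ times the variance at $\lambda$. Thus
$g_t^{\lambda'}\le yN^{y-1}g_t^\lambda\le e^{x\Lambda}g_t^\lambda$.

For (e), the total loss of the schedule is
\[
\sum_{u\le t}g_u^{\lambda_u}+M_t^{\lambda_t}
-\sum_{u<t}\big(M_u^{\lambda_{u+1}}-M_u^{\lambda_u}\big).
\]
By (b), $M_t^{\lambda_t}\ge L_t^*$ and the last sum is at most $\lambda_t\ln N$.
\qed

\subsection{Proofs of Lemmas~\ref{lem:switch}, \ref{lem:tree} and~\ref{lem:phase}}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $y_u=g_u^a$, unless the update in round $u$ is clipped at $1$. In that case,
let $y_u\in[0,g_u^a]$ be the value that, in place of $g_u^a$, would give $q_u=1$
without clipping. In both cases $(1-q_u)g_u^a=(1-q_u)y_u$. Put
$z_u=\tau\ln(1+q_u/\beta)$. The update rule says that
\begin{equation}\label{eq:z}
z_u-z_{u-1}\ge y_u-(1+\gamma)g_u^b,\qquad\text{with equality if }q_u>0 .
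\end{equation}
Let $\Delta q=q_u-q_{u-1}$. If $\Delta q>0$, then
$\Delta q\le(q_u+\beta)(z_u-z_{u-1})/\tau\le(q_u+\beta)y_u/\tau$. So in all cases
\[
w|\Delta q|+w\Delta q\le\frac\gamma2(q_u+\beta)y_u
\le\frac{\gamma}{1+\gamma}q_uy_u+\gamma\beta y_u .
\]
Adding $(1-q_u)y_u+q_ug_u^b$, and using the equality in~\eqref{eq:z}, we get
\[
g_u+w\Delta q\le(1+\gamma\beta)y_u-\frac{q_u(z_u-z_{u-1})}{1+\gamma}.
\]
Let $\Psi(q)=\int_0^q\frac{\tau x}{x+\beta}\,dx\in[0,\tau q]$. Since $z$ is an
increasing function of $q$, we have
$q_u(z_u-z_{u-1})\ge\Psi(q_u)-\Psi(q_{u-1})$. Summing over $u$ gives
\[
g(s,t]+wq_t\le(1+\gamma\beta)\,y(s,t]+(\tau+w)q_s .
\]
Now $w\le\tau$ and $y(s,m]\le g^a(s,m]$. By~\eqref{eq:z},
$y(m,t]\le(1+\gamma)g^b(m,t]+z_t-z_m$. The lemma follows because
$0\le z_u\le\tau\ln(1+1/\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Round each $\lambda_t$ down to the temperature $\lambda_t'$ of a leaf. By
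Lemma~\ref{lem:hedge}(d) and the choice of $J$, we have
$g_t^{\lambda_t'}\le e^\theta g_t^{\lambda_t}$.

For a node $v$, let $I_v$ be the set of rounds in $I$ in which the leaf
$\lambda_t'$ belongs to the subtree of $v$. Call $v$ \emph{visited} if $I_v$ is
non-empty. Each $I_v$ is an interval. For a switch $v$ with inputs $a$ and $b$,
it consists of $I_a$ followed by $I_b$. Let $\gamma_j$ and $\tau_j$ be the
constants at depth $j$. Lemma~\ref{lem:switch} with $\beta=1$ gives
\[
g^v(I_v)\le(1+\gamma_j)^2\big(g^a(I_a)+g^b(I_b)+3\tau_j\big).
\]
Since $\sum_j\gamma_j\le(\pi^2/6+1)\theta\le3\theta$, induction yields
\[
g^{A_k}(I)\le e^{6\theta}\Big(\sum_{t\in I}g_t^{\lambda_t'}
+3\sum_{j<J}n_j\tau_j\Big),
\]
where $n_j$ is the number of visited switches at depth $j$. For a constant
sequence, $n_j=1$ and
$\sum_j\tau_j\le(4w_k/\theta)\sum_j2^{-j}(j+1)^2\le48w_k/\theta$. In general,
$n_j\tau_j\le2^j\tau_j\le4Jw_k/\theta$.
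\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\gamma_k$, $\beta_k$ and $\tau_k=4\sqrt{w_kB}$ be the constants of $P_k$, and
let $q_k$ now denote its state after round $t$. The $\gamma_k$ form a geometric
sequence with ratio $\sqrt2$, so
\[
\sum_k\gamma_k\beta_k=\sum_k\min\{\gamma_k,\theta^2/\gamma_k\}
\le\frac{2\theta}{1-2^{-1/2}}\le7\theta .
\]
All states in the chain are $0$ at time $s$, so $M_s^{P_n}=L_s^*$. By
Lemma~\ref{lem:hedge}(b), $0\le M_t^{A_k}-L_t^*\le w_k$, and hence
$M_t^{P_n}-L_t^*\le\sum_kw_kq_k$. Lemma~\ref{lem:account} therefore gives
\[
R_t-R_s\le Y_n,\qquad\text{where}\quad
Y_k=g^{P_k}(s,t]+\sum_{i=1}^kw_iq_i .
\]
For $k>K$, Lemma~\ref{lem:switch} with $m=t$ gives
$Y_k\le(1+\gamma_k\beta_k)Y_{k-1}$. For $k\le K$, let $t_k$ be the last round
$u\in(s,t]$ with $k_u\le k$, or $s$ if there is none. Then $t_K=t$, and
Lemma~\ref{lem:switch} gives
\[
g^{P_k}(s,t_k]\le(1+\gamma_k\beta_k)\Big(g^{P_{k-1}}(s,t_{k-1}]
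+(1+\gamma_k)g^{A_k}(t_{k-1},t_k]+\tau_k\big(1+\ln(1/\beta_k)\big)\Big).
\]
Let $X=\sum_ug_u^{A_{k_u}}$ and $\gamma_0=0$. Combining these inequalities with
$w_k\le\tau_k$,
\[
R_t-R_s\le e^{7\theta}\Big((1+\gamma_K)X
+\sum_{k=1}^K\tau_k\big(2+\ln(1/\beta_k)\big)\Big).
\]
This proves the lemma if $K=0$. It also proves it if $K\ge1$ and $X\le2B$, since
then $\gamma_KX\le\tau_K$. If $X>2B$, the lemma holds because $R_t-R_s\le2B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}(a)}

Here we use the monotonicity of the slack, which makes it free to raise the
temperature. Suppose that $\Rb_T(\eta)\le B$ for some $\eta=1/\lambda\in\rates$.
By~\eqref{eq:decomp}, $g^\lambda(0,T]\le B$ and $S_t^\lambda\le B$ for all
$t\le T$.

\paragraph{Reduction to few temperatures.}
If $\lambda\le B/\Lambda$, then~\eqref{eq:main} shows that TunedHedge with
$\delta=1$, started at any time, increases the regret by at most $C_1B$ up to
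round $T$. Here $C_1$ is an absolute constant.

Otherwise, let $\lambda_1<\dots<\lambda_n$ consist of the numbers
$(B/\Lambda)(1+1/\Lambda)^j$, $j\ge0$, that are at most $2BN$, together with
$\lambda_n=\infty$. Their number $n=O(\Lambda^2)$ does not depend on $B$. We claim
that for some $i$,
\begin{equation}\label{eq:good}
g^{\lambda_i}(0,T]\le3B\qquad\text{and}\qquad
S_t^{\lambda_i}\le3B\quad\text{for all }t\le T .
\end{equation}
If $\lambda\le2BN$, round it down and use Lemma~\ref{lem:hedge}(b,d). If
$\lambda>2BN$, take $i=n$, whose gaps are zero. To bound its slack, put
$x_j=L_{j,t}-L_t^*$ and $y_j=1-e^{-x_j/\lambda}$. Then
$\frac1N\sum_jy_j=1-e^{-S_t^\lambda/\lambda}\le B/\lambda$. So every $y_j$ is at
most $1/2$, which gives $x_j\le2\lambda y_j$ and $S_t^\infty\le2B$.

\paragraph{The sweep.}
Let $\alpha=3+\ln n$ and assume $B\ge\alpha$. The following procedure is started
after some round $s$. It gives temperature $\lambda_i$ the weight
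\[
v_{i,t}=\exp\big(-\alpha\,g^{\lambda_i}(s,t]/B\big)\cdot
\mathbf 1\{S_u^{\lambda_i}\le3B\text{ for all }u\in[s,t]\},
\]
and stops as soon as $V_t=\sum_iv_{i,t}$ is below $e^{-3\alpha}$.
Under~\eqref{eq:good}, it does not stop by round $T$.

The sweep runs in epochs. An epoch that starts after round $u$ fixes
$Z=V_u/\alpha$, and ends with the first round $t$ for which $V_t<Z$. In round $t$
of the epoch, the learner mixes the copies of Hedge according to the distribution
$\mu_{t-1}$, where
\[
\mu_t(\{1,\dots,i\})=\min\{1,(v_{1,t}+\dots+v_{i,t})/Z\}.
\]
In words, it plays the coldest $Z$ units of weight. As $V_s\le e^\alpha$, there
are at most $1+4\alpha/\ln\alpha=O(\rho_N)$ epochs.

Let $g_r$ and $S_r$ denote the vectors of the $n$ gaps and slacks in round $r$.
Over an initial segment $(u,t]$ of an epoch,
\[
R_t-R_u=\sum_{r=u+1}^t\mu_{r-1}\cdot g_r
+\sum_{r=u+1}^{t-1}(\mu_{r-1}-\mu_r)\cdot S_r
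+\big(\mu_{t-1}\cdot S_t-\mu_u\cdot S_u\big).
\]
We bound the three terms in turn. Since $\alpha g_{i,r}/B\le1$, we have
$v_{i,r-1}g_{i,r}\le(2B/\alpha)(v_{i,r-1}-v_{i,r})$. Also
$\mu_{i,r-1}\le v_{i,r-1}/Z$, so the first term is at most $2BV_u/(\alpha Z)=2B$.
The weights never increase, so $\mu_r$ stochastically dominates $\mu_{r-1}$. The
slack is non-decreasing in the temperature, so the second term is at most $0$.
The third is at most $3B+1$ by Lemma~\ref{lem:hedge}(a). Thus a sweep never
increases the regret by more than $C\rho_NB$, whether or not~\eqref{eq:good}
holds.

\paragraph{The algorithm.}
For $B=\alpha,2\alpha,4\alpha,\dots$, first run a new TunedHedge with $\delta=1$
until it has increased the regret by more than $C_1B$. Then run a sweep until it
stops. Each value of $B$ increases the regret by at most $C\rho_NB$. If
$B>\inf_\eta\Rb_T(\eta)$, then one of its two parts does not end by round $T$. So
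every value used is at most $\max\{\alpha,2\inf_\eta\Rb_T(\eta)\}$. Summing over
$B$, and using $\alpha=O(\ln\ln N)$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}(b)}

All our lower bounds use random losses under which, given the past, every action
has the same expected loss. Between two stopping times of finite mean, the regret
of every learner then has the same expected increase. We find a learning rate
that does much better by choosing it after the fact. The losses do not depend on
the learner, so the bounds also apply to the expected regret of randomized
learners.

\paragraph{Moves.}
Call $1/2-\ell_{i,t}$ the \emph{gain} of action $i$. Let $W\in\mathbb R^N$ be a
random vector with mean zero that takes finitely many values, with rational
probabilities. We can add $W$ to the total gains as follows. Label a large number
of tokens with the values of $W$, in the right proportions. In each round, copy
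the label of one uniformly random token onto another, and let the gain vector be
the change in the average label. With enough tokens, the gains lie in
$[-1/2,1/2]$. The count of each label is a martingale, so the gains have
conditional mean zero. After a time of finite mean all labels agree, and the
common label is distributed as $W$. Meanwhile, the accumulated gain stays in the
convex hull of the values of $W$. We call this a \emph{move}.

\paragraph{The construction.}
For an integer $r$, put $Q=r^4$ and $m=(r^2+1)^{2r}$. Take the largest $r$ with
$Q^{2m+1}\le N$. Since $\ln\ln Q^{2m+1}=O(r\ln r)$, we have $r\ge\rho_N/C$. Let
$B\ge1$ be a scale.

The game consists of stages. Each stage independently ends in a \emph{fall}, with
probability $1/r$, or otherwise in a \emph{return}. The game stops after $r^2$
stages or $2r$ falls, whichever comes first. The tree of outcomes has at most $m$
leaves. Number them $1,2,\dots$ so that, at every node, the leaves reached by a
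fall come before those reached by a return. Give leaf $i$ the temperature
$\lambda_i=BQ^{2i}$. To a node whose last leaf on the fall side is $i$, assign the
block size $k=\lceil NQ^{-2i-1}\rceil$. The temperature $\lambda$ of any leaf
below this node then satisfies
\begin{equation}\label{eq:sep}
\lambda k/N\le2B/Q\ \text{ on the fall side},\qquad
\lambda k/N\ge BQ\ \text{ on the return side}.
\end{equation}

We keep a set $U$ of live actions, initially all of them. At the start of each
stage, the live actions are tied for the lead. A stage with block size $k$
consists of two moves, in which actions not mentioned gain nothing.
\begin{enumerate}
\item Every live action gains $B/r$, and the members of a uniformly random block
$F\subset U$ of size $k$ also lose $B|U|/(rk)$.
\item In a return, the members of $F$ gain $B|U|/(rk)$ and rejoin the leaders. In
a fall, they lose a further $(r-1)B|U|/(rk)$ and are removed from $U$.
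\end{enumerate}
Both moves have mean zero. At all times $|U|\ge(1-4rQ^{-3})N$.

The best total gain rises by $B/r$ in each first move, and by $0$ in each second
move. These are therefore the expected increases in the regret of any learner. By
Markov's inequality, all $r^2$ stages are played with probability at least $1/2$.
Hence, at the final round $T$,
\begin{equation}\label{eq:learner}
\E R_T\ge rB/2 .
\end{equation}

\paragraph{The slack at the temperature of a leaf.}
Fix a leaf with temperature $\lambda\ge BQ^2$, and a stage on the path to it. Call
the stage \emph{cold} if the leaf is on its fall side, and \emph{hot} otherwise.
Put $\xi=B/r^3$. With $x_j=L_{j,t}-L_t^*$, define
\[
\sigma=\frac\lambda N\sum_{j=1}^N\big(1-e^{-x_j/\lambda}\big),
\qquad\text{so that}\qquad S_t^\lambda=-\lambda\ln(1-\sigma/\lambda).
\]
Every block removed earlier was removed in a cold stage. By~\eqref{eq:sep}, these
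blocks contribute at most $2r\cdot2B/Q=4\xi$ to $\sigma$. The actions that are
live at the start of the stage contribute at most the average of their $x_j$. By
the convex hull property, this average is at most $B/r$ during the first move and
at most $B$ during the second. Thus, throughout the stage,
\begin{equation}\label{eq:slack}
\sigma\le B+4\xi\qquad\text{and}\qquad
S_t^\lambda=\sigma+O(\sigma^2/\lambda)=\sigma+O(\xi).
\end{equation}

At the end of a move, the only further contribution to $\sigma$ comes from $F$.
In a cold stage it is at most $\lambda k/N=O(\xi)$. In a hot stage, the members of
$F$ trail by some $x\le BN/k\le\lambda/Q$, so it is $(kx/N)(1+O(1/Q))$. Up to
errors of order $\xi$, the slack is therefore as follows.
\[
\begin{array}{l|cccc}
&\text{start}&\text{after first move}&\text{after return}&\text{after fall}\\\hline
\text{cold}&0&0&0&0\\
\text{hot}&0&B/r&0&B
\end{array}
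\]

\paragraph{The gaps at the temperature of a leaf.}
By~\eqref{eq:decomp}, the expected total gap in a move, given the past, is the
expected increase in regret minus the expected increase in slack. For the first
move, this is $B/r+O(\xi)$ in a cold stage and $O(\xi)$ in a hot stage. For the
second move it is $O(\xi)$ in both cases, because a fall has probability $1/r$.

Now condition on the game ending at our leaf. The outcomes of this stage and of
later stages are independent of its first move, so the first estimate is
unchanged. Later outcomes are independent of the second move. Gaps are
non-negative, so conditioning on the outcome of the stage itself multiplies the
second estimate by at most $r$. The path has at most $2r$ cold stages, and at most
$r^2$ stages in all. Hence
\[
\E\big[g^\lambda(0,T]\ \big|\ \text{leaf}\big]
\le2r\cdot B/r+r^2\cdot O(r\xi)=O(B).
\]
With~\eqref{eq:slack}, this gives $\E\inf_{\eta\in\rates}\Rb_T(\eta)\le CB$. The
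assumed guarantee and~\eqref{eq:learner} imply $rB/2\le C\rho B+a$. Letting
$B\to\infty$ gives $\rho\ge r/C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let actions $2,\dots,N$ be identical. In each round, let $(\ell_{1,t},\ell_{2,t})$
be $(0,1)$ or $(1,0)$ with equal probability. The lead $x_t=L_{2,t}-L_{1,t}$ of
action 1 is a simple random walk. At a stopping time $T$ of finite mean, every
learner has expected regret $\E[x_T]_+$. Hedge gives action 1 the weight
$p^\eta(x)=e^{\eta x}/(e^{\eta x}+N-1)$.

\paragraph{Part (a) for small $\delta$.}
Fix a large $T$, and let $b=\ln N/\eta$ satisfy $\max\{2,\ln N\}\le b\le\sqrt T$.
Put $\phi=p^\eta-p^\infty$. Then
\[
Y:=R_T(\infty)-R_T(\eta)=\sum_{t=1}^T\phi(x_{t-1})(x_t-x_{t-1})
\]
is a martingale with quadratic variation $V=\sum_t\phi(x_{t-1})^2$. For
$0<x\le b/2$ we have $|\phi(x)|\ge1-\sqrt N/(\sqrt N+N-1)\ge0.4$. Also
$|\phi(x)|\le e^{\eta x}$ for $x<0$, and $|\phi(x)|\le e^{-\eta(x-b)}$ for $x>b$.
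So $\sum_x\phi(x)^2=O(b)$.

In $T$ steps, a walk from any starting point visits a given site $O(\sqrt T)$
times in expectation. A walk from $0$ visits each site in $[1,\sqrt T]$ an
expected $\Omega(\sqrt T)$ times. Hence $\E Y^2=\E V=\Omega(b\sqrt T)$, and the
Markov property gives $\E V^2=O(b^2T)$. Burkholder's inequality states that
$\E Y^4\le C\,\E V^2$. By H\"older's inequality,
\[
\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c_1\big(b\sqrt T\big)^{1/2}
\]
for an absolute constant $c_1>0$.

Let $\mu=\E[x_T]_+\le\sqrt T/2$. Then
$\E\min\{R_T(\infty),R_T(\eta)\}=\mu-\frac12\E|Y|$, so the guarantee implies
$\kappa b\ge\frac12\E|Y|-\delta\mu$. If $\delta\le c_1/2$, take
$b=(2\delta/c_1)^2\sqrt T$. This gives $\kappa b\ge\delta\sqrt T/2$, that is,
$\kappa\ge c_1^2/(8\delta)$.

\paragraph{The other claims.}
We may round $\rho$ up to a positive integer; in part (a), let
$\rho=\lceil1+\delta\rceil$. Let $d$ be a large integer, and let $X=2\rho d$. Run
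the walk until $|x_t|=d$, and then until it either returns to $0$ or
\emph{escapes} to $\pm X$. It escapes with probability $d/X$, independently of the
first part. At the final round $T$, we have $\E R_T=d/2$ and $\E T=\E x_T^2=dX$.

The regret of following the leader has mean $d/2$ after the first part, and does
not change in the second. So its expectation on the event of escape is
$(d/2)(d/X)=d/(4\rho)$.

Next fix $y>0$ and let $\eta=y/X$, which is at most $1$ for large $d$.
By~\eqref{eq:taylor}, each gap is at most
$\frac\eta2\cdot\frac{e^y}{N-1}\le\eta e^y/N$. On a return all actions are tied,
so the slack is $0$. Thus the expectation of $R_T(\eta)$ on this event is at most
$dye^y/N$.

Suppose that $R_T\le\rho R_T(\infty)+a$ on an escape and
$R_T\le\rho R_T(\eta)+a$ on a return. Then $d/2\le d/4+\rho dye^y/N+a$, so
\[
a\ge d/8\qquad\text{whenever}\qquad\rho ye^y/N\le1/8 .
\]
For (b), take $y$ small and let $d\to\infty$.

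For (a), take $y=\ln N/(16\rho)$ and $a=\kappa\ln N/\eta=32\kappa\rho^2d$. This
gives $\kappa\ge1/(256\rho^2)$, which covers $\delta>c_1/2$.

For (c), we may assume that $\rho\le\sqrt{\ln N}$, so that $y=\frac12\ln N$ is
allowed when $N$ is large. Use $\epsilon=1/N$ on an escape. On a return the regret
to every quantile equals $R_T$, so use $\epsilon=1/2$. Then
$a=\rho\ln(2e)/\eta\le8\rho^2d/\ln N$, and $\rho\ge\sqrt{\ln N}/8$. \qed

\subsection{Proofs of Corollary~\ref{cor:quantile} and Theorem~\ref{thm:ftrl}}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
We use two known algorithms for a given horizon $n$. The algorithm of~\cite{OP16}
has regret at most $C\sqrt{n(1+\KL(p))}$ to every fixed distribution $p$. Tuned
Hedge on two actions has regret at most $C\sqrt n$~\cite{FS97}. Both bounds also
hold before round $n$, since a sequence can be padded with zero losses.

Let the \emph{base} algorithm be that of Theorem~\ref{thm:main} or
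Theorem~\ref{thm:ratio}(a), and let $\Rb_t'$ be its peak regret. Divide the rounds
into blocks $[2^j,2^{j+1})$. In block $j$, copy the base algorithm as long as
$\Rb_{t-1}'\le2^{j/2}/\delta$. For the rest of the block, use two-action Hedge to
mix the base algorithm with a new copy of the algorithm of~\cite{OP16}, both with
horizon $2^j$.

Mixing occurs by round $T$ only in blocks with $2^{j/2}<\delta\Rb_T'$. Summing the
overheads of these blocks gives $\Rb_T\le(1+C\delta)\Rb_T'$. After rescaling
$\delta$, the guarantee of the base algorithm is preserved.

Let $s\le T$ be the last round in which the base algorithm is copied. Then
$\Rb_s'\le\sqrt T/\delta+1$, so the regret to every action at time $s$ is
$O(\sqrt T/\delta)$. Let $p$ be uniform on the best $\lfloor\epsilon N\rfloor$
actions at time $T$, so that $\KL(p)\le\ln(2/\epsilon)$. After round $s$, block
$j$ adds $O(\sqrt{2^j\ln(e/\epsilon)})$ to the regret to $p$. Sum over $j$, and
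note that the regret to the top $\epsilon$-quantile is at most the regret to $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
Let $M_t^\lambda=\min_{\mathcal K}(\sum_{u\le t}f_u+\lambda\psi)$, let
$x_{t+1}^\lambda$ be a minimizer, and let $h_t^\lambda=f_t(x_t^\lambda)$. As
before,~\eqref{eq:decomp} holds, the gaps are non-negative, and
Lemma~\ref{lem:hedge}(b) holds with $D$ in place of $\ln N$. Adding the strong
convexity inequalities at the minimizers $x$ and $x'$ for the temperatures
$\lambda$ and $\lambda'$ gives
\[
\|x-x'\|^2\le\frac{2D\,|\lambda-\lambda'|}{\lambda+\lambda'} .
\]
Strong convexity also bounds the diameter of $\mathcal K$ by $2\sqrt{2D}\le3D$.

Run TunedHedge with $\Lambda=3D$, with $2^J\ge2T^2$, and with $w=2^{-j/2}w_k$ at
depth $j$ of $A_k$. Each switch plays the weighted average of the points of its
inputs. It is charged the weighted average of their losses, which by convexity is
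at least its true loss. The phases are defined using the charged losses.

The condition on $w$ in the proof of Lemma~\ref{lem:account} holds, because
$2^{k-1-j}D+\sqrt{2^{-j}D}\le2^{-j/2}w_k$ and $2^kD+3D\le w_k$ for $k\ge1$. The
regret still grows by at most $\Lambda$ in a round. For a constant temperature
that belongs to a leaf, Lemma~\ref{lem:tree} needs no rounding, and it holds
because $\sum_j2^{-j/2}(j+1)^2<\infty$. So~\eqref{eq:main} holds for every such
temperature. Finally, rounding any $\lambda\ge1$ down to a leaf changes the regret
by at most $T\sqrt{2^{-J}D}\le D\lambda$.
\end{proof}

\end{document}
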